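# Factor-by-Factor Minimax Rates in CP-Factor Models for Tensor Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately each loading vector of a tensor CP-factor model can be estimated when the errors are white noise with unknown cross-sectional covariance. The rate of Chang, Huang, Yao and Yu (2026) is governed by the weakest factor and the least sparse mode, and it contains a bias that does not decrease with the sample size. We construct an estimator with a separate rate for every factor and mode, and prove matching lower bounds. The ratios of the factor strengths are unrestricted, serial correlation may be weak or absent, and the preliminary estimate need not be consistent. For serially correlated factors, the bias disappears when the tensor has at least three modes. For matrices it can be unavoidable, and we find its exact order. We also obtain asymptotic normality for correlated factors of bounded strength.

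## 1 Introduction

Many time series take values in multiway arrays, such as pollutant readings indexed by station, compound and hour. Factor models explain such data by a few latent series. A Tucker-factor model identifies only the loading spaces, whose minimax rates are studied by Han, Chen, Yang and Zhang (2024). A canonical polyadic (CP) factor model identifies the loading vectors themselves. It is therefore natural to ask how well each of them can be estimated.

Han, Yang, Zhang and Chen (2024) estimate CP loadings by iterated projections of auto-covariances, and Chen, Han and Yu (2026) use contemporaneous covariances. Both analyses need nearly orthogonal loadings. Matrix-valued series are treated by Chang, He, Yang and Yao (2023), Chang, Du, Huang and Yao (2026), and Ye and Yau (2026).

The closest work is Chang, Huang, Yao and Yu (2026), abbreviated to CHYY. They allow correlated factors of strengths $w_1\ge\dots\ge w_r$ and non-orthogonal, $s_j$-sparse loadings $a_{i,j}\in\mathbb R^{d_j}$ in any number $m\ge2$ of modes. Their Theorem 2 gives

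$$\max_{i,j}|\hat a_{i,j}-a_{i,j}|=O_p\Big(\frac1{w_r}\max_j\sqrt{\frac{s_j\log d_j}{n}}+\frac{\gamma_{\max}}{w_r^2}\Big),\tag{1}$$

where $\gamma_{\max}$ is the largest absolute lag-one covariance between distinct factors. The theorem requires (a) an initial error of order $o_p(w_r/w_1)$, (b) a non-vanishing lag-one partial covariance for every factor, and (c)

$$\frac{w_1}{w_r^2}\Big(\frac{\gamma_{\max}}{w_r}+\frac1{w_r\sqrt n}+L_n\Big)\to0,\qquad L_n=\Big(\frac{\sum_jd_j\log d_j}{n}\Big)^{1/2}+\frac{(\sum_jd_j)^\nu}{n},\tag{2}$$

with $\nu\ge3$ defined in Section 4.1. Condition (2) limits $w_1/w_r$. For factors of bounded strength, it also forces $\gamma_{\max}\to0$.

Put $\kappa_j=s_j\log(ed_j/s_j)$ and $\epsilon_j=(\kappa_j/n)^{1/2}$. We show that the minimax rate for $a_{i,j}$ is

$$\Psi_{i,j}=\frac1{w_i}\bigg\{\epsilon_j+\frac1{\rho_i/\epsilon_j+w_i}+I(m=2)\max_{\ell\ne i}\frac1{\sqrt n\,\delta_{i\ell}+w_i\wedge w_\ell}\bigg\}.\tag{3}$$

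Here $\rho_i$ measures the serial dependence of factor $i$, and $\delta_{i\ell}$ measures how far the serial dependence patterns of factors $i$ and $\ell$ are from proportional. Both may be zero.

Suppose $\rho_i\asymp1$, which (b) implies. For $m\ge3$ the rate is then $\epsilon_j/w_i$, and it could not be improved even if the factors were observed. The same holds for $m=2$ when the $\delta_{i\ell}$ stay away from zero. In contrast, we exhibit two matrix models that satisfy the hypotheses of CHYY, generate the same distribution, and have loadings that differ by order $w_r^{-2}$. Thus the second term of (1) is removable in general exactly when $m\ge3$.

Our estimator compresses the data to a tensor of fixed size, decomposes that tensor, and lifts the result by an instrumental-variable regression. Several ingredients have precedents. Compression before CP fitting appears in Bro and Andersson (1998) and Tang, Chhor, Klopp and Zhang (2025). Lam, Yao and Bathia (2011) use lags to remove white noise, and Qiao, Wang, Yao and Zhang (2025) whiten projected lags to handle unequal strengths. Our down-weighting of the contemporaneous instrument resembles the classical $k$-class estimators. Lemma 3 is a quantitative form of the uniqueness theorem in Leurgans, Ross and Abel (1993); Auddy and Yuan (2020) give componentwise bounds for nearly orthogonally decomposable tensors. One of our preliminary estimators adapts the maximal-volume principle of Goreinov and Tyrtyshnikov (2001).

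Section 2 sets up the model and Section 3 describes the procedure. Section 4 states the results and Section 5 discusses their scope. The proofs are in the supplementary material.

*Notation.* We write $[r]=\{1,\dots,r\}$. The Euclidean, spectral, Frobenius and $L^q$ norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{L^q}$. The $k$-th singular value is $\sigma_k$, the Moore–Penrose inverse is $(\cdot)^+$, and $e_i$ is a coordinate vector. The symbols $\circ$, $\otimes$, $\times_j$ and $\mathrm{Mat}_j$ denote the outer product, Kronecker product, mode-$j$ product and mode-$j$ unfolding. Positive constants $c,C$ may change from line to line and never depend on $n,d_j,s_j,w_i$. An empty maximum is zero. "With high probability" means with probability tending to one.

## 2 Model

We observe

$$\mathcal Y_t=\sum_{i=1}^rw_if_{t,i}\,a_{i,1}\circ\dots\circ a_{i,m}+\mathcal E_t\in\mathbb R^{d_1\times\dots\times d_m},\qquad t\in[n],\tag{4}$$

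where $m\ge2$ and $r$ are fixed and known, and $|a_{i,j}|=1$. Everything else may depend on $n$. Let $A_j=(a_{1,j},\dots,a_{r,j})$, $W=\mathrm{diag}(w_1,\dots,w_r)$, $f_t=(f_{t,1},\dots,f_{t,r})^\top$ and $D=\prod_jd_j$. Let $U$ have columns $a_{i,m}\otimes\dots\otimes a_{i,1}$, so that $\mathrm{vec}\,\mathcal Y_t=UWf_t+\mathrm{vec}\,\mathcal E_t$.

**Assumption 1.** For all $t,s,i$, we have $\mathbb E\mathcal E_t=0$ and $\mathbb E(f_{t,i}\mathcal E_s)=0$. For $t\ne s$, we have $\mathbb E(\mathcal E_t\otimes\mathcal E_s)=0$.

Fix an integer $K\ge1$ and a fraction $\varpi\in(0,1)$, and put $n_1=\lfloor\varpi n\rfloor$. We use the time blocks

$$I_1=\{K+1,\dots,n_1-K\},\qquad I_2=\{n_1+\lceil\sqrt n\rceil+K,\dots,n-K\}.$$

A bar over a series denotes its average over a block, which is $I_2$ unless stated otherwise. For series $u,v$ define $v^{(k)}_t=v_{t-k}$ and

$$\widehat{\rm cov}(u,v)=\overline{uv^\top}-\bar u\bar v^\top,\qquad {\rm cov}_I(u,v)=\mathbb E\,\overline{uv^\top}-\mathbb E\bar u\,\mathbb E\bar v^\top.$$

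If $u_t$ is a tensor, these are tensors with one extra mode.

Let $\Upsilon_k={\rm cov}_I(f^{(k)},f)$, with sample version $\hat\Upsilon_k$. Stack the matrices $\Upsilon_k$, $1\le|k|\le K$, into $\Gamma=(\gamma_1,\dots,\gamma_r)\in\mathbb R^{2Kr\times r}$. The quantities in (3) are

$$\rho_i=|\gamma_i|,\qquad\delta_{i\ell}=\sigma_2\{(\gamma_i,\gamma_\ell)\}.$$

## 3 Methodology

### 3.1 Compression and instruments

A *pilot* is a collection of matrices $P_j\in\mathbb R^{d_j\times r}$, $j\in[m]$, with orthonormal columns, computed from $\mathcal Y_1,\dots,\mathcal Y_{n_1}$. Put $P=P_m\otimes\dots\otimes P_1$ and $B_j=P_j^\top A_j=(b_{1,j},\dots,b_{r,j})$. The compressed series

$$x_t=P^\top\mathrm{vec}\,\mathcal Y_t=P^\top UWf_t+u_t,\qquad u_t=P^\top\mathrm{vec}\,\mathcal E_t,$$

follows an exact CP-factor model with loadings $B_j$, however inaccurate the pilot is.

Let $\hat S_k=\widehat{\rm cov}(x^{(k)},x^{(k)})$. For $\lambda\ge1$ define

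$$R_0=(\hat S_0+\lambda I)^{-1/2},\qquad R_k=(\hat S_k+I)^{-1/2}\quad(1\le|k|\le K).$$

The instrument $z_t(\lambda)$ stacks the vectors $R_kx_{t-k}$ for $|k|\le K$. The value $\lambda=\infty$ means that the block $k=0$ is omitted.

The leads and lags of $x_t$ are uncorrelated with $\mathcal E_t$ for a fixed pilot. The contemporaneous value is not, and the ridge limits its bias to order $\lambda^{-1/2}$. We always choose $\lambda$ so that this bias is no larger than the sampling error.

With $g_i=\widehat{\rm cov}\{z(\lambda),f_i\}$, the matrix $\widehat{\rm cov}\{x,z(\lambda)\}$ can be reshaped into the *core tensor*

$$\mathcal T(\lambda)=\sum_{i=1}^rb_{i,1}\circ\dots\circ b_{i,m}\circ(w_ig_i)+\mathcal N,\tag{5}$$

where $\mathcal N$ is the reshaped $\widehat{\rm cov}\{u,z(\lambda)\}$. Sampling fluctuations of the factors are absorbed into the $g_i$. This is why a strong factor does not disturb a weak one.

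### 3.2 Estimation of the loading vectors

Fix a small constant $c_0>0$.

**Step 1 (decomposition).** Minimize, to within $n^{-1/2}$,

$$\Big\|\mathcal T(n)-\sum_{i=1}^r\hat b_{i,1}\circ\dots\circ\hat b_{i,m}\circ\hat\theta_i\Big\|_F\tag{6}$$

over all vectors $\hat\theta_i$ and all matrices $\hat B_j=(\hat b_{1,j},\dots,\hat b_{r,j})$ with singular values in $[c_0,\sqrt r]$.

**Step 2 (thresholding).** With $\lambda_j=\epsilon_j^{-2}\vee1$, form

$$V_j=\mathrm{Mat}_j\big[\widehat{\rm cov}\{\mathcal Y\times_{j'\ne j}P_{j'}^\top,\ z(\lambda_j)\}\big].$$

Obtain $\tilde V_j$ by keeping its $(rs_j)\wedge d_j$ rows of largest norm and setting the others to zero.

**Step 3 (lifting).** Put $L_j=\tilde V_j(P_j^\top\tilde V_j)^+$ and $\hat a_{i,j}=L_j\hat b_{i,j}/|L_j\hat b_{i,j}|$.

Problem (6) has a fixed number of unknowns. Given the $\hat B_j$, it is a well-conditioned linear least squares problem whose value is $C\|\mathcal T(n)\|_F$-Lipschitz in the $\hat B_j$. Hence even a grid search solves it in time polynomial in $\sqrt n\|\mathcal T(n)\|_F$.

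### 3.3 Choice of the pilot

One may orthonormalize any consistent estimate of $A_j$ computed from the first block, such as the one-pass estimate of CHYY. The following two choices place no restriction on $w_1/w_r$.

The *volume pilot* computes $\mathcal T(\lambda_*)$ on $I_1$, with $\lambda_*$ given in Proposition 1. It maximizes $\min_j\prod_{k=1}^r\sigma_k\{\mathrm{Mat}_j\mathcal T(\lambda_*)\}$ over all pilots in which each $P_j$ has at most $rs_j$ nonzero rows.

The *spectral pilot* takes the $r$ leading left singular vectors of the centered matrix $(\mathrm{vec}\,\mathcal Y_t)_{t\in I_1}$ and reshapes them into a $d_1\times\dots\times d_m\times r$ tensor. Then $P_j$ consists of the $r$ leading left singular vectors of its mode-$j$ unfolding.

### 3.4 Inference for the loading vectors

Fix $(i,j)$ and let $z=z(\infty)$. Let $\hat p_{\ell,j'}$ be column $\ell$ of $P_{j'}\hat B_{j'}^{-\top}$, and put

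$$\hat V=\widehat{\rm cov}(\mathcal Y\times_{j'\ne j}\hat p_{i,j'}^\top,z),\qquad\hat\psi_\ell=\widehat{\rm cov}(z,\mathcal Y\times_{j'=1}^m\hat p_{\ell,j'}^\top).$$

For vectors $\psi,\psi'$, write $\psi^\dagger=\psi/|\psi|^2$ and $\pi(\psi,\psi')=\psi_\perp^\dagger-\psi^\dagger$, where $\psi_\perp$ is the component of $\psi$ orthogonal to $\psi'$. Define $\check a_{i,j}=\check v/(\hat a_{i,j}^\top\check v)$, where

$$\check v=\hat V\hat\psi_i^\dagger+I(m=2)\sum_{\ell\ne i}\frac{\hat a_{\ell,j}\hat p_{\ell,j}^\top}{\hat p_{\ell,j}^\top\hat a_{\ell,j}}\hat V\,\pi(\hat\psi_i,\hat\psi_\ell).$$

The normalization is the debiasing device of CHYY. The sum is a pairwise version of their second projection that uses only leads and lags.

## 4 Theoretical analysis

### 4.1 Assumptions

**Assumption 2.** For some $c_1\in(0,2]$, all $t,i$, all unit vectors $v$ and all $x>0$, both $\mathbb P(|f_{t,i}|>x)$ and $\mathbb P(|v^\top\mathrm{vec}\,\mathcal E_t|>x)$ are at most $C\exp(-cx^{c_1})$.

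**Assumption 3.** The $\alpha$-mixing coefficients of $(f_t,\mathcal E_t)$ satisfy $\alpha(k)\le C\exp(-ck^{c_2})$ for some $c_2\in(0,1]$. With $\nu=1+2/c_1+1/c_2$ and $c_3=\min\{c_2/4,1/(2\nu)\}$, we have $\log D=o(n^{c_3})$.

**Assumption 4.** Each $a_{i,j}$ has at most $s_j\le d_j$ nonzero entries, $\sigma_r(A_j)\ge c$, and $w_1\ge\dots\ge w_r\ge c$. On each block, $\sigma_r(\Upsilon_0)\ge c$.

**Assumption 5.** With high probability, $\min_j\sigma_r(P_j^\top A_j)\ge c_0$.

Assumptions 1–4 are the regularity conditions of CHYY, with the exponent $c_3$ made explicit and the condition on $\Upsilon_0$ imposed blockwise. Assumption 5 asks only that no direction of the loading space be nearly orthogonal to the pilot space.

### 4.2 Theoretical guarantees

Define the increasing function

$$\Phi_i(x)=\frac x{w_i}\Big(1+\frac1{\rho_i+w_ix}\Big)\asymp\frac{x}{w_i\{\rho_i+1\wedge(w_ix)\}}.$$

The first two terms of (3) add up to $\Phi_i(\epsilon_j)$.

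**Theorem 1.** *Let Assumptions 1–5 hold, and let $j$ be a mode with $\max_i\Phi_i(\epsilon_j)\to0$. After a relabeling of the estimates that does not depend on $j$, and a choice of signs,*

$$|\hat a_{i,j}-a_{i,j}|=O_p(\Psi_{i,j})\qquad\text{for every }i\in[r].$$

**Remark 1.** If $\min_i\rho_i\ge c$, Step 2 does not need $s_j$. Take $\lambda_j=n$ and delete the rows of norm below $C_*\{\log(ed_j)/n\}^{1/2}$, for a large constant $C_*$. Theorem 1 then holds with $\kappa_j$ replaced by $s_j\log(ed_j)$.

We next verify Assumption 5. Put $\phi(q)=(q/n)^{1/2}+q^\nu/n$, $\kappa=\sum_j\kappa_j$ and $\epsilon_*=\phi(\kappa)\wedge\phi(\kappa)^{1/2}$.

**Proposition 1.** *Let Assumptions 1–4 hold and let $c_0$ be sufficiently small.*

*(a) Suppose $D\to\infty$ and $\max_i\Phi_i(\epsilon_*)\to0$, with the $\rho_i$ computed on $I_1$. Then the volume pilot with $\lambda_*=\epsilon_*^{-2}\vee1$ satisfies Assumption 5. If $c_1=2$ and the errors are independent over time and independent of the factors, one may put $\nu=1$ in $\phi$, which gives $\epsilon_*\asymp\max_j\epsilon_j$.*

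*(b) If $\|(\mathrm{vec}\,\mathcal E_t)_{t\in I_1}\|=o_p(\sqrt n\,w_r)$, the spectral pilot satisfies Assumption 5.*

For independent Gaussian errors, the condition in (b) holds when $w_r^2\gg1+D/n$. The comparison with (1) is as follows.

**Corollary 1.** *Let Assumptions 1–4 hold with weakly stationary factors. Assume the remaining hypotheses of Theorem 2 of CHYY, except that no initial estimate is given. With $K=1$ and the volume pilot, up to labels and signs,*

$$|\hat a_{i,j}-a_{i,j}|=O_p\Big\{\frac1{w_i}\sqrt{\frac{s_j\log(ed_j/s_j)}n}+I(m=2)\frac{\gamma_{\max}}{w_iw_r}\Big\}\quad\text{for all }i,j.$$

For the lower bound, fix $w_1\ge\dots\ge w_r\ge1$, $d_j\ge r$ and $2\le s_j\le d_j$. Also fix numbers $0\le\delta_{i\ell}=\delta_{\ell i}\le\rho_i\wedge\rho_\ell$ with $0\le\rho_i\le1/16$. Let $\mathcal M$ be the class of stationary Gaussian models (4) with these strengths and sparsity levels such that:

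- the errors are centered, i.i.d. over time and independent of the factors, with covariance eigenvalues in $[1/2,2]$;
- the factors are centered and 1-dependent, with covariance eigenvalues in $[1/4,16]$, and they satisfy $|\gamma_i|\ge\rho_i$ and $\sigma_2\{(\gamma_i,\gamma_\ell)\}\ge\delta_{i\ell}$;
- $\|A_j-(e_1,\dots,e_r)\|\le1/4$ for all $j$, which fixes labels and signs.

**Theorem 2.** *There is $c>0$ such that, for all $i,j$,*

$$\inf_{\tilde a}\sup_{\mathcal M}\mathbb P\{|\tilde a-a_{i,j}|\ge c(\Psi_{i,j}\wedge1)\}\ge c,$$

*where the infimum is over all estimators.*

Theorem 1 holds along every sequence of models in $\mathcal M$, where $P_j=(e_1,\dots,e_r)$ is a valid pilot. Hence (3) is the minimax rate on $\mathcal M$ whenever $\max_i\Psi_{i,j}\to0$. If $D\to\infty$ and this holds for every mode, Proposition 1(a) shows that the rate is attained without knowing where the loadings lie.

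**Remark 2.** Take $m=r=2$, $w_1=w_2=w\to\infty$ and $\delta_{12}=0$, and let $d_1,d_2$ grow slowly. The two models in Step 3 of the proof of Theorem 2 then have the same distribution, while their loadings differ by order $w^{-2}$. In both, $\Upsilon_0\to2I$ and all entries of $\Upsilon_1$ tend to $1/4$. Both therefore satisfy requirements (a)–(c), with initial estimates $e_1,e_2$. So the term $w_r^{-2}$ in (1) cannot be removed for matrices.

We finally turn to inference. Population quantities that involve the pilot are computed with the pilot *frozen*: it is treated as non-random, and its actual value is substituted afterwards. Let $z_t^*$ be $z_t(\infty)$ with $\hat S_k$ replaced by $S_k={\rm cov}_I(x^{(k)},x^{(k)})$, and let $g_\ell^*={\rm cov}_I(z^*,f_\ell)$. Let $p_{\ell,j}$ be column $\ell$ of $P_jB_j^{-\top}$, and let $N^*=\widehat{\rm cov}(\mathcal E\times_{j'\ne j}p_{i,j'}^\top,z^*)$. For a non-random unit vector $h$, put

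$$Z=h^\top(I-a_{i,j}a_{i,j}^\top)\Big\{N^*(g_i^*)^\dagger+I(m=2)\sum_{\ell\ne i}a_{\ell,j}p_{\ell,j}^\top N^*\pi(g_i^*,g_\ell^*)\Big\},$$

and let $\tau^2=n\mathbb EZ^2$ with the pilot frozen.

**Theorem 3.** *Let the conditions of Theorem 1 hold with $\min_\ell\rho_\ell\ge c$. If $m=2$, assume also $\min_{\ell\ne\ell'}\delta_{\ell\ell'}\ge c$. If $|h^\top a_{i,j}|\,\kappa_j=o(w_i\sqrt n)$, then with the labels and signs of Theorem 1,*

$$w_ih^\top(\check a_{i,j}-a_{i,j})=Z+o_p(n^{-1/2}).$$

*If also $\tau\ge c$ with high probability, then $\sqrt n\,w_i\tau^{-1}h^\top(\check a_{i,j}-a_{i,j})\to N(0,1)$ in distribution.*

The normal limit in Theorem 3 of CHYY needs $w_r\to\infty$ and $\sqrt n\,\gamma_{\max}/w_r\to0$. Theorem 3 allows $w_r\asymp\gamma_{\max}\asymp1$.

## 5 Discussion

In (3), the strengths and serial dependence of the other factors matter only for matrices. A third mode distinguishes the factors through their loadings, whereas a matrix model has to distinguish them through their behavior in time.

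Our results have three limitations. First, sample splitting requires every factor to be active in both blocks. This is automatic under stationarity, but excludes some non-stationary models allowed by CHYY. Second, the volume pilot is an exhaustive search. Polynomial-time computation is guaranteed only when an efficient pilot applies, such as the spectral pilot or the one-pass estimator. Third, we do not study the estimation of $r$ or $\tau$.

---

# Supplementary Material

Section A proves the results of Section 4, stating each lemma where it is needed. Section B proves the lemmas.

We use one elementary fact repeatedly. If $\Omega$ has columns $x_i\otimes y_i$, $i\in[r]$, then $|\Omega v|=\|X\,\mathrm{diag}(v)Y^\top\|_F$ with $X=(x_i)$ and $Y=(y_i)$. Hence

$$\sigma_r(\Omega)\ge\sigma_r(X)\min_i|y_i|.\tag{S.1}$$

## A Proofs of the main results

### A.1 Proof of Theorem 1

Let $\omega_t=(f_t^\top,\mathrm{vec}(\mathcal E_t)^\top)^\top$. For $|k|,|k'|\le K$, let $X_{k,k'}=(\widehat{\rm cov}-{\rm cov}_I)(\omega^{(k)},\omega^{(k')})$.

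**Lemma 1.** *(a) Let $v,v'$ be non-random with norms at most one, and let $q\ge2$. On either block, the averages of $v^\top\omega_{t-k}$ and $(v^\top\omega_{t-k})(v'^\top\omega_{t-k'})$ are within $C\phi(q)$ of their means in $L^q$. Consequently, $\|v^\top X_{k,k'}v'\|_{L^q}\le C\{\phi(q)+\phi(q)^2\}$.*

*(b) On $I_2$, put $Y(\Xi)=\sum_{k,k'}\langle\Xi_{k,k'},X_{k,k'}\rangle$, and let $\mu_q(\Xi)=\mathbb EY(\Xi)^q$ for non-random $\Xi$. If $\Xi$ is a function of the pilot with entries bounded by $C$, then uniformly over integers $1\le q\le4\log(eDn)$,*

$$|\mathbb EY(\Xi)^q-\mathbb E\mu_q(\Xi)|=o(1)\,(q/n)^{q/2}.$$

*In particular, $\|v^\top X_{k,k'}v'\|_{L^q}\le C(q/n)^{1/2}$ for even $q$ in this range, whenever $v,v'$ are functions of the pilot with bounded norms.*

**Lemma 2.** *Let $Q_k=R_kP^\top UW$ and $\Lambda=\mathrm{diag}\{1\wedge(w_i/\sqrt\lambda)\}$. Suppose that $cI\preceq\widehat{\rm cov}(f^{(k)},f^{(k)})\preceq CI$ and $\|\widehat{\rm cov}(u^{(k)},u^{(k)})\|\le C$ for $|k|\le K$. Then $Q_0^\top Q_0\preceq C\Lambda^2$ and $Q_k^\top Q_k\preceq CI$. If also $\min_j\sigma_r(B_j)\ge c_0$, then $Q_0^\top Q_0\succeq c\Lambda^2$, and $Q_k^\top Q_k\succeq cI$ for $k\ne0$.*

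Assumption 2 gives $\|{\rm cov}_I(\omega^{(k)},\omega^{(k')})\|\le C$. Shifting a block by $k$ changes the factor covariance by $O(1/n)$. So, by Lemma 1 and Assumptions 4 and 5, all hypotheses of Lemma 2 hold with high probability. We work on this event.

**Step 1: Strength of the instruments.** Let $\lambda\in[1,n]$ and $G=(g_1,\dots,g_r)$. Block $k$ of $G$ equals

$$Q_k\hat\Upsilon_k+R_k\widehat{\rm cov}(u^{(k)},f).\tag{S.2}$$

Here $\|R_0\|\le\lambda^{-1/2}$ and $\|R_k\|\le1$. Both $\hat\Upsilon_k-\Upsilon_k$ and $\widehat{\rm cov}(u^{(k)},f)$ are $O_p(n^{-1/2})$.

Let $J\subset[r]$ and $\beta_J=\min_{i\in J}\Lambda_{ii}\ge c\lambda^{-1/2}$. Let $v$ be a unit vector supported on $J$. The blocks $k\ne0$ give $|Gv|\ge c|\Gamma v|-O_p(n^{-1/2})$. Since $|\Lambda\hat\Upsilon_0v|\ge\beta_Jv^\top\hat\Upsilon_0v\ge c\beta_J$, the block $k=0$ gives $|Gv|\ge c\beta_J$ with high probability. Both bounds are uniform in $v$.

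As $n^{-1/2}\le C\beta_J$, they combine to give

$$\sigma_{\min}(\Gamma_J)+\beta_J\le O_p(1)\,\sigma_{\min}(G_J),\tag{S.3}$$

where the subscript $J$ selects columns.

**Step 2: The noise.** For any series $\varepsilon_t$,

$$\widehat{\rm cov}(\varepsilon,R_kx^{(k)})=\widehat{\rm cov}(\varepsilon,f^{(k)})Q_k^\top+\widehat{\rm cov}(\varepsilon,u^{(k)})R_k.\tag{S.4}$$

Suppose $\varepsilon_t$ is the image of $\mathcal E_t$ under a linear map of bounded norm determined by the pilot. By Assumption 1, the population versions of the covariances on the right vanish, except for ${\rm cov}_I(\varepsilon,u)$. This one contributes at most $C\lambda^{-1/2}$ in spectral norm. Taking $\varepsilon=u$ and using Lemma 1(b), we get $\|\mathcal N\|_F=O_p(n^{-1/2})$ for $\lambda=n$.

Now take $\lambda=\lambda_j$ and write

$$V_j=A_jH\Omega^\top+N,\qquad H=\mathrm{diag}(w_i|g_i|),$$

where $\Omega$ has columns $(g_i/|g_i|)\otimes\bigotimes_{j'\ne j}b_{i,j'}$. Since $m\ge2$, (S.1) gives $\sigma_r(\Omega)\ge c$.

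The matrix $N$ has a bounded number of columns. By (S.4), $N=N'+N''$, where $\|N''\|_F\le C\epsilon_j$ and row $p$ of $N'$ has norm at most $C\chi_p$. Here $\chi_p$ is a sum of a bounded number of terms $|v^\top X_{0,k}v'|$ of the kind in Lemma 1(b).

Take $q=2\lceil\log(ed_j/s_j)\rceil$. By Hölder's inequality,

$$\max_{|S|\le2rs_j}\Big(\sum_{p\in S}\chi_p^2\Big)^{1/2}\le(2rs_j)^{1/2-1/q}\Big(\sum_p\chi_p^q\Big)^{1/q}=O_p(\epsilon_j),\tag{S.5}$$

because the middle expression has $L^q$ norm at most $Cs_j^{1/2}(d_j/s_j)^{1/q}(q/n)^{1/2}$.

Let $E=\tilde V_j-A_jH\Omega^\top$. The matrix $\tilde V_j$ is the best approximation of $V_j$ with at most $rs_j$ nonzero rows, and $A_jH\Omega^\top$ is a competitor. Hence $\|E\|_F^2\le2\langle E,N\rangle$. Since $E$ has at most $2rs_j$ nonzero rows, (S.5) yields

$$\|E\|_F=O_p(\epsilon_j).\tag{S.6}$$

**Step 3: The core.**

**Lemma 3.** *Let $B_j$ and $\hat B_j$ have singular values in $[c_0,\sqrt r]$, and put $M_j=\hat B_j^{-1}B_j$. Suppose that*

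$$\Big\|\sum_ib_{i,1}\circ\dots\circ b_{i,m}\circ\theta_i-\sum_i\hat b_{i,1}\circ\dots\circ\hat b_{i,m}\circ\hat\theta_i\Big\|_F\le\eta.$$

*After relabeling the fitted components, the following hold for all $j$ and $\ell\ne i$.*

*(a) If $m=2$, then $|(M_j)_{\ell i}|\,\mathrm{dist}(\theta_i,\mathbb R\theta_\ell)\le C\eta$.*

*(b) If $m\ge3$ and $\eta/\min_i|\theta_i|$ is below a small constant, then $|(M_j)_{\ell i}|\,|\theta_i|\le C\eta$.*

The signal in (5) is feasible in (6). So the lemma applies with $\theta_i=w_ig_i$, $\lambda=n$ and $\eta=2\|\mathcal N\|_F+n^{-1/2}=O_p(n^{-1/2})$.

For $m\ge3$, (S.3) with $J=\{i\}$ gives $\eta/|\theta_i|=O_p\{\Phi_i(n^{-1/2})\}$. Moreover $\Phi_i(n^{-1/2})\le\Phi_i(\epsilon_j)\to0$.

For $m=2$, (S.3) with $J=\{i,\ell\}$ gives

$$\frac\eta{\mathrm{dist}(\theta_i,\mathbb R\theta_\ell)}\le\frac{\eta}{w_i\sigma_{\min}(G_J)}=O_p\Big\{\frac1{w_i\sqrt n}+\frac1{w_i(\sqrt n\delta_{i\ell}+w_i\wedge w_\ell)}\Big\}.$$

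Since $b_{i,j}=\hat B_jM_je_i$, in both cases

$$|b_{i,j}-(M_j)_{ii}\hat b_{i,j}|=O_p(\Psi_{i,j}).\tag{S.7}$$

**Step 4: Lifting.** By (S.3) with $\lambda=\lambda_j$ and by (S.6), we have $\|E\|/H_{ii}=O_p\{\Phi_i(\epsilon_j)\}=o_p(1)$ for every $i$. Therefore

$$P_j^\top\tilde V_j=B_jH\tilde\Omega^\top,\qquad\tilde\Omega^\top=\Omega^\top+H^{-1}B_j^{-1}P_j^\top E,$$

where $\sigma_r(\tilde\Omega)\ge c$ with high probability. Thus $P_j^\top\tilde V_j$ has full row rank, and its pseudoinverse is $(\tilde\Omega^\top)^+H^{-1}B_j^{-1}$.

The identity $\tilde V_j=A_jB_j^{-1}P_j^\top\tilde V_j+(I-A_jB_j^{-1}P_j^\top)E$ now gives

$$L_jB_j=A_j+(I-A_jB_j^{-1}P_j^\top)E(\tilde\Omega^\top)^+H^{-1}.$$

It follows that $|L_jb_{i,j}-a_{i,j}|\le C\|E\|/H_{ii}$, and that $\|L_j\|\le C$ with high probability. With (S.7), this yields $|(M_j)_{ii}L_j\hat b_{i,j}-a_{i,j}|=O_p(\Psi_{i,j})$.

For unit vectors $\hat a,a$ and any real $t$, we have $\min_\pm|\pm\hat a-a|\le2|t\hat a-a|$. This proves the theorem. ∎

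*Proof of Remark 1.* Only (S.6) needs a new argument, since (S.3) still gives $|g_i|^{-1}=O_p(1)$. Let $t$ be the threshold. Now $\|N''\|_F\le Cn^{-1/2}\le t/2$.

On each of the at most $rs_j$ rows where $A_j$ is nonzero, the error is at most $2t+C\chi_p$. On every other row it is at most $C\chi_pI(C\chi_p\ge t)$. With $q=2\lceil\log(ed_j)\rceil$ and $C_*$ large, the expected sum of squares of the latter bounds is at most $d_jt^2\{C(q/n)^{1/2}/t\}^q\le t^2$. Hence $\|E\|_F=O_p(s_j^{1/2}t)$. ∎

### A.2 Proof of Proposition 1

(a) All averages are over $I_1$. Write $\phi=\phi(\kappa)$, and note that $\kappa\ge\log D\to\infty$.

**Step 1: Uniform bounds.** We claim that, with high probability and uniformly over admissible pilots, the averages of the entries of $(f_{t-k},u_{t-k})$, $|k|\le K$, and of their pairwise products are within $C\phi$ of their means.

Each deviation is a multilinear form in at most $2m$ unit vectors, where a vector in mode $j$ is $rs_j$-sparse. For fixed supports, its supremum is at most twice its maximum over $1/(4m)$-nets of the spheres. There are at most $e^{C\kappa}$ choices of supports and net points. The claim follows from Lemma 1(a) with $q$ a large multiple of $\kappa$, Markov's inequality and a union bound.

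In the independent sub-Gaussian case, the terms that are linear in the errors are sub-Gaussian given the factors. Each quadratic term splits into at most two sums of independent sub-exponential variables. Terms involving only factors are $O_p(n^{-1/2})$. Bernstein's inequality then gives the claim with $\nu=1$.

**Step 2: Signal and noise.** Let $\vartheta_i=\rho_i+|\Lambda\hat\Upsilon_0e_i|$, with $\lambda=\lambda_*$. It does not depend on the pilot, and $\vartheta_i\ge c\{\rho_i+1\wedge(w_i\epsilon_*)\}$. We show that, uniformly over pilots,

$$|g_i|\le C\vartheta_i,\qquad\|\mathcal N\|_F\le C\epsilon_*.\tag{S.8}$$

If $\phi\le1$, then $\epsilon_*=\phi=\lambda_*^{-1/2}\le C\vartheta_i$. In this case (S.8) follows from Step 1, (S.2), (S.4) and the upper bounds in Lemma 2.

If $\phi>1$, then $\vartheta_i\ge c$ and $\overline{|u|^2}\le C\phi=C\epsilon_*^2$. Each block of $z$ has sample covariance at most $I$, so (S.8) follows from the Cauchy–Schwarz inequality.

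Let $P^*$ consist of orthonormal bases of the column spaces of the $A_j$. It is admissible and non-random. At $P^*$, (S.2) and the lower bounds in Lemma 2 give $|g_i|\ge c\vartheta_i-O_p(n^{-1/2})$. The last term is negligible because $n^{-1/2}=o(\epsilon_*\wedge1)$.

**Step 3: Volumes.** Write $\mathrm{Mat}_j\mathcal T=B_jH\Omega^\top+\mathrm{Mat}_j\mathcal N$, now with $H=\mathrm{diag}(w_i\vartheta_i)$. By Step 2 and (S.1), $\|\Omega\|\le C$ for every pilot and $\sigma_r(\Omega)\ge c$ at $P^*$. By hypothesis, $\epsilon_*=o\{\sigma_r(H)\}$.

By Weyl's inequality, the product of the $r$ singular values is at least $c\det H$ at $P^*$. For every pilot it is at most

$$\prod_{k=1}^r\{C\sigma_k(B_jH)+C\epsilon_*\}\le\{C|\det B_j|+o(1)\}\det H,$$

where we used $\sigma_k(B_jH)\le\sqrt r\,\sigma_k(H)$. So the maximizer has $|\det B_j|\ge c$ for all $j$. Since $\|B_j\|\le\sqrt r$, this gives $\sigma_r(B_j)\ge c$.

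(b) Let $Y_0$ have rank $r$, and let $\hat\Pi$ project onto the $r$ leading left singular vectors of $Y_0+E$. Then $\|(I-\hat\Pi)Y_0\|\le2\|E\|$. Hence the sine of the largest principal angle between the two spaces is at most $2\|E\|/\sigma_r(Y_0)$.

The centered signal matrix has $\sigma_r\ge c\sqrt n\,w_r$ with high probability. So the first set of singular vectors equals $U\Theta+o_p(1)$, where $U\Theta$ has orthonormal columns and hence $\sigma_r(\Theta)\ge r^{-1/2}$. Its mode-$j$ unfolding is $A_j\Omega^\top+o_p(1)$, with $\sigma_r(\Omega)\ge c$ by (S.1). Applying the same bound again gives $\sigma_r(P_j^\top A_j)\ge\sigma_r(A_j)-o_p(1)$. ∎

### A.3 Proof of Corollary 1

Requirement (b) reads $|\sigma_{f_i,\xi_i}|\ge c$ in the notation of CHYY. By definition, up to $O(1/n)$, this quantity is a bounded multiple of $\mathrm{Cov}(f_{t,i},f_{t-1,i})$ plus bounded multiples of their coefficients $\bar\varphi_{i,\ell}$, $\ell\ne i$. The proof of their Lemma L6 bounds these coefficients by $C\max_{\ell\ne i}|\mathrm{Cov}(f_{t,\ell},f_{t-1,i})|+C/n$. All these covariances are entries of $\gamma_i$. Hence $\rho_i\ge c$ and $\Phi_i(x)\asymp x/w_i$.

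Since $\kappa_j\le d_j$, condition (2) gives $\epsilon_*+\max_j\epsilon_j\le CL_n=o(w_r)$. So Proposition 1(a) and Theorem 1 apply.

It remains to bound the last term of (3). Deleting the cross-covariances changes each $\gamma_i$ by at most $C(\gamma_{\max}+1/n)$ and makes these vectors orthogonal. If $\gamma_{\max}$ is below a small constant, then $\delta_{i\ell}\ge c$ and the term is $O(\epsilon_j/w_i)$. Otherwise it is at most $1/(w_iw_r)\le C\gamma_{\max}/(w_iw_r)$. ∎

### A.4 Proof of Theorem 2

It suffices to treat the three terms of (3) separately. We use Theorems 2.2 and 2.5 of Tsybakov (2009). They state that if a null model and $M$ alternatives have parameters at mutual distances at least $2t$, then every estimator errs by $t$ with probability at least $c$ under one of them, in either of two cases:

- $M=1$ and the Kullback–Leibler divergence from the null is bounded;
- $M\ge2$ and all divergences from the null are at most $(\log M)/10$.

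**Step 1: A common construction.** For $0\le\beta\le1/4$, let $T_\beta$ be the $n\times n$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $\beta$. It is the covariance of a Gaussian MA(1) series, and $T_\beta\succeq I/2$.

The null model has $a_{\ell,j}=e_\ell$ for all $\ell,j$ and standard normal errors. In each case below, the covariance of the whole factor path is at least $I/8$.

An alternative adds $t\zeta_s\mathcal V$ to the signal at time $s$. Here $\mathcal V$ is a tensor of unit norm that vanishes at the diagonal positions $(\ell,\dots,\ell)$, $\ell\in[r]$. The series $\zeta_s$ is a linear combination of the null factors such that, for some $b\in\mathbb R^r$ with $|W^{-1}b|\le2$,

$$\mathrm{Cov}(\zeta_s,\zeta_{s'})=(T_\beta)_{ss'},\qquad\mathrm{Cov}(Wf_s,\zeta_{s'})=(T_\beta)_{ss'}\,b.$$

If the errors are unchanged, conditioning on the factors bounds the divergence by $nt^2/2$.

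We may instead *compensate* the errors. Give $\langle\mathcal E_s,\mathcal V\rangle$ variance $1-t^2$, and covariance $-tb$ with the $r$ diagonal entries of $\mathcal E_s$. If $t(1+|b|)\le1/4$, the error covariance has eigenvalues in $[3/4,5/4]$.

Only the diagonal coordinates and the $\mathcal V$ coordinate are involved in this change. On them, the covariance matrices of the sample under the null and the alternative satisfy

$$\Sigma_0\succeq c\begin{pmatrix}W^2&0\\0&1\end{pmatrix}\otimes I_n,\qquad\Sigma_1-\Sigma_0=\begin{pmatrix}0&tb\\tb^\top&t^2\end{pmatrix}\otimes(T_\beta-I_n).$$

The eigenvalues $\mu$ of $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ therefore satisfy $|\mu|\le Ct$ and $\sum\mu^2\le Cn\beta^2t^2$. For $t$ below a small constant, the divergence is

$$\tfrac12\sum\{\mu-\log(1+\mu)\}\le Cn\beta^2t^2.\tag{S.9}$$

Below, perturbed loadings are renormalized, and the corresponding factor is multiplied by a number in $[1,2]$. This replaces $\Gamma$ by $(I\otimes\Delta)\Gamma\Delta$ with a diagonal $\Delta\succeq I$, which preserves the lower bounds on $\Gamma$ that define $\mathcal M$.

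**Step 2: The first two terms.** Take independent factors, with path covariance $T_{\rho_i}$ for factor $i$ and $T_{1/4}$ for the others. The $\gamma_\ell$ are orthogonal, so the null lies in $\mathcal M$.

Replace $a_{i,j}$ by $e_i+(t/w_i)v$, where $v\perp e_i$ is an $(s_j-1)$-sparse unit vector and $t\le w_i/4$. This is an alternative of the above form, with $\zeta=f_i$, $\beta=\rho_i$ and $b=w_ie_i$.

By Lemma 4.10 of Massart (2007), for $1\le s\le p/4$ there are at least $\exp\{cs\log(p/s)\}$ binary $p$-vectors of weight $s$ with mutual Hamming distances above $s/2$. Apply this with $p=d_j-1$ and $s=(s_j-1)\wedge\lfloor p/4\rfloor$. If $\kappa_j$ exceeds a large constant, we obtain $e^{c\kappa_j}$ choices of $v$ at mutual distances at least $c$. Otherwise we use a single $v$. The resulting loadings are separated by $ct/w_i$.

With unchanged errors, take $t=c'(\epsilon_j\wedge w_i)$. With compensated errors, take $t=c'/(\rho_i/\epsilon_j+w_i)$. In both cases the divergences are at most $Cc'^2\kappa_j$, so a small $c'$ gives the first two terms.

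**Step 3: The third term.** Let $m=2$ and $\ell\ne i$. By symmetry take $j=1$. Write $\{i,\ell\}=\{p,q\}$ with $\varrho=w_q/w_p\le1$.

Let $\xi$ and $\zeta$ be independent with path covariances $T_{1/4}$ and $T_\beta$, where $\beta=4\delta_{i\ell}$. Put

$$f_{s,p}=\xi_s-\varrho\zeta_s,\qquad f_{s,q}=\xi_s+\zeta_s.$$

The other factors are independent, with path covariance $T_{1/4}$.

The $2\times2$ mixing matrix has singular values in $[1/2,2]$. Hence $\sigma_2\{(\gamma_p,\gamma_q)\}\ge\beta/4=\delta_{i\ell}$. All columns of $\Gamma$ have norm at least $1/4$, and all other pairs of columns are orthogonal. So the null lies in $\mathcal M$.

Put $t'=t/(1+\varrho)$. Replace $a_{i,1}$ by $e_i+(t'/w_i)e_\ell$ and $a_{\ell,2}$ by $e_\ell-(t'/w_\ell)e_i$. The signal changes by exactly

$$t'(f_{s,i}-f_{s,\ell})e_\ell e_i^\top=\pm t\zeta_se_\ell e_i^\top.$$

Here $b=w_q(e_q-e_p)$. Compensate the errors and take $t=c'/(\sqrt n\delta_{i\ell}+w_q)$. By (S.9) the divergence is bounded, and it is zero if $\delta_{i\ell}=0$. The two values of $a_{i,1}$ are at least $ct/w_i$ apart. ∎

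### A.5 Proof of Theorem 3

**Step 1: Reductions.** Step 3 of Section A.1 now gives $(M_{j'})_{\ell k}=O_p(w_k^{-1}n^{-1/2})$ for all modes $j'$ and all $\ell\ne k$. In particular, $|(M_{j'})_{\ell\ell}|\asymp1$ with high probability.

The estimator $\check a_{i,j}$ is unchanged if any $\hat p_{\ell,j'}$ is rescaled. Since $\hat p_{\ell,j'}=\sum_k(M_{j'})_{\ell k}p_{k,j'}$, we may therefore assume that

$$\hat p_{\ell,j'}=p_{\ell,j'}+\sum_{k\ne\ell}O_p(w_k^{-1}n^{-1/2})\,p_{k,j'}.\tag{S.10}$$

Note that $p_{\ell,j'}^\top a_{k,j'}=I(\ell=k)$.

The proof of Lemma 2 also applies to $S_k$. Thus $(S_k+I)^{-1/2}P^\top UW$ has singular values in $[c,C]$. Consequently, $z^*_t$ is a bounded linear function of $(f_{t-k},u_{t-k})_{k\ne0}$ determined by the pilot, and $|g^*_\ell|\asymp1$. For $m=2$, each pair $(g_i^*,g_\ell^*)$ is well conditioned.

Lemma 1(b) now gives $(S_k+I)^{-1/2}(\hat S_k+I)(S_k+I)^{-1/2}=I+o_p(1)$. By the polar decomposition, $z_t=O\{I+o_p(1)\}z_t^*$ for an orthogonal matrix $O$. The estimator is invariant under rotations of $z$, so we take $O=I$. Then $g_\ell=g_\ell^*+o_p(1)$, and (S.10) gives $\hat\psi_\ell/w_\ell=g_\ell^*+o_p(1)$.

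**Step 2: Expansion.** Omit the index $j$. By (S.10),

$$\hat V=w_ia_ig_i^\top+\sum_{\ell\ne i}\beta_\ell a_\ell g_\ell^\top+N,\qquad\beta_\ell=O_p(n^{-(m-1)/2}).$$

For every bounded vector $v$ determined by the pilot, Lemma 1(b) and (S.10) give $v^\top N^*=O_p(n^{-1/2})$ and $v^\top N=v^\top N^*+o_p(n^{-1/2})$.

For $m\ge3$ the $\beta_\ell$ are negligible. For $m=2$,

$$\hat p_\ell^\top\hat V=O_p(n^{-1/2})g_i^{*\top}+\beta_\ell g_\ell^{*\top}+p_\ell^\top N^*+o_p(n^{-1/2}).$$

Since $\psi^\top\pi(\psi,\psi')=0$ and $\psi'^\top\pi(\psi,\psi')=-\psi'^\top\psi^\dagger$, we obtain

$$w_i\hat p_\ell^\top\hat V\pi(\hat\psi_i,\hat\psi_\ell)=-\beta_\ell g_\ell^{*\top}(g_i^*)^\dagger+p_\ell^\top N^*\pi(g_i^*,g_\ell^*)+o_p(n^{-1/2}).$$

Theorem 1 gives $\hat a_\ell/(\hat p_\ell^\top\hat a_\ell)=a_\ell+o_p(1)$. Hence the terms containing $\beta_\ell$ cancel in $w_i\check v$, up to $o_p(n^{-1/2})$.

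In both cases, $w_i\check v=w_i\theta a_i+\Delta$, where $\theta=1+o_p(1)$ is a scalar and

$$h^\top(I-a_ia_i^\top)\Delta=Z+o_p(n^{-1/2}),\qquad a_i^\top\Delta=O_p(n^{-1/2}).$$

By (S.5), the restrictions of $\Delta$ to sets of $2rs_j$ coordinates are uniformly $O_p(\epsilon_j)$. The vector $\hat a_i-a_i$ is supported on such a set and has norm $O_p(\epsilon_j/w_i)$. So $y=a_i+\Delta/(w_i\theta)$ satisfies

$$\hat a_i^\top y=1+a_i^\top\Delta/(w_i\theta)+O_p(\epsilon_j^2/w_i^2).$$

Since $\check a_i=y/(\hat a_i^\top y)$, it follows that

$$w_ih^\top(\check a_i-a_i)=Z+o_p(n^{-1/2})+O_p(|h^\top a_i|\epsilon_j^2/w_i).$$

The last term is $o_p(n^{-1/2})$ by hypothesis.

**Step 3: Normality.** Call a pilot good if $\min_j\sigma_r(B_j)\ge c_0$ and $\tau\ge c$. Consider any non-random sequence of good pilots.

Then $Z$ is a sum of a bounded number of terms $\widehat{\rm cov}(\varepsilon,y)$. In each, $\varepsilon_t$ is a bounded linear functional of $\mathcal E_t$, and $y_t$ is one of $\omega_{t-k}$ with $k\ne0$. By Lemma 1(a), such a term is within $O(1/n)$ in $L^2$ of the average of the centered variables $\varepsilon_t(y_t-\mathbb E\bar y)$.

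Theorem 1 of Ekström (2014) gives asymptotic normality of the standardized average of a mixing triangular array under three conditions: bounded moments of order $2+\delta$, bounded $\sum_k(k+1)^2\alpha(k)^{\delta/(4+\delta)}$, and a nondegenerate variance. All three hold here, so $\sqrt nZ/\tau\to N(0,1)$.

All moments of $\sqrt nZ/\tau$ are bounded by Lemma 1(a), so they converge to the normal moments. As the sequence was arbitrary, this convergence is uniform over good pilots. Lemma 1(b) transfers it to $I(\text{good})\sqrt nZ/\tau$ with the actual pilot. The method of moments completes the proof. ∎

## B Proofs of auxiliary lemmas

### B.1 Proof of Lemma 1

(a) We use Lemma L5 of Chang, Chen and Wu (2024), in the form applied in the proof of Lemma L2 of CHYY. It states that for centered variables with tails $C\exp(-cx^{c_1/2})$ and mixing coefficients $C\exp(-ck^{c_2})$, an average of $N$ terms exceeds $x>0$ in absolute value with probability at most

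$$C\exp(-cNx^2)+C\exp\{-c(Nx)^{1/\nu}\}.$$

After centering, both sequences in (a) satisfy these conditions, and $N\asymp n$. Integrating the tail gives the bound $C\phi(q)$. The bound for $X_{k,k'}$ follows by expanding the product of the sample means around their expectations and using the Cauchy–Schwarz inequality.

(b) Expand $Y(\Xi)^q$ into at most $(CD^2)^q$ products $\xi\eta$. Here $\xi$ is a product of $q$ entries of $\Xi$, and $\eta$ is a product of $q$ entries of the $X_{k,k'}$. Then $\mathbb EY(\Xi)^q-\mathbb E\mu_q(\Xi)$ is the sum of the covariances of these pairs.

In the stated range, $q=o(n^{c_3})$, so $\phi(2q)\le C(q/n)^{1/2}\le C$. Part (a) and Hölder's inequality give $\|\eta\|_{L^2}\le(Cq/n)^{q/2}$.

The two members of each pair are separated by at least $\sqrt n$ time points. The inequality of Davydov (1968), $|\mathrm{Cov}(\xi,\eta)|\le C\alpha^{1/2}\|\xi\|_{L^\infty}\|\eta\|_{L^2}$, therefore bounds the sum by

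$$(CD^2)^q\exp(-cn^{c_2/2})\,(q/n)^{q/2}.$$

Since $q\log(CD^2)=o(n^{2c_3})=o(n^{c_2/2})$, the first assertion follows. For the second, take $\Xi_{k,k'}=vv'^\top$ and bound $\mu_q$ by part (a). ∎

### B.2 Proof of Lemma 2

Put $F=P^\top UW$, so that $x_t=Ff_t+u_t$. Applying $(a+b)^2\le2a^2+2b^2$ to this relation and to $Ff_t=x_t-u_t$ gives

$$\hat S_k\preceq C(FF^\top+I),\qquad FF^\top\preceq C(\hat S_k+I).$$

So for every $\lambda\ge1$, the matrices $\hat S_k+\lambda I$ and $FF^\top+\lambda I$ are equivalent up to constants in the positive semidefinite order. Therefore $F^\top(\hat S_k+\lambda I)^{-1}F$ is equivalent to

$$F^\top(FF^\top+\lambda I)^{-1}F=I-\lambda(F^\top F+\lambda I)^{-1}.$$

The right side is increasing in $F^\top F$. We always have $F^\top F\preceq rW^2$. If $\min_j\sigma_r(B_j)\ge c_0$, then (S.1) also gives $F^\top F\succeq cW^2$.

Finally, $w_i^2/(w_i^2+\lambda)\asymp1\wedge(w_i^2/\lambda)$. This proves the claims for $k=0$. For $k\ne0$, take $\lambda=1$ and use $w_r\ge c$. ∎

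### B.3 Proof of Lemma 3

(a) Multiply the first mode of the difference by $\hat B_1^{-1}$ and the second by $B_2^{-1}$, and read off fiber $(\ell,i)$. Then repeat with the modes exchanged. For all $\ell,i$, this gives

$$|(M_1)_{\ell i}\theta_i-(M_2^{-1})_{i\ell}\hat\theta_\ell|\le C\eta,\qquad|(M_2)_{\ell i}\theta_i-(M_1^{-1})_{i\ell}\hat\theta_\ell|\le C\eta.\tag{S.11}$$

The matrix $M_2^{-1}$ has bounded entries and $|\det M_2^{-1}|\ge c$. So some term in the Leibniz expansion of its determinant is at least $c$ in absolute value. Relabeling the fitted components permutes its columns, so we may assume $|(M_2^{-1})_{\ell\ell}|\ge c$ for all $\ell$.

The first inequality in (S.11) with $i=\ell$ then gives $\mathrm{dist}(\hat\theta_\ell,\mathbb R\theta_\ell)\le C\eta$. Substituting this into both inequalities for $i\ne\ell$ proves (a).

(b) Fix $j\ge2$. Merge the last mode with all modes other than $1$ and $j$, so that $\theta_i$ becomes $\theta_i'=\theta_i\otimes\bigotimes_{j'\ne1,j}b_{i,j'}$.

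Contract one of the merged modes $j'$ with row $i$ of $B_{j'}^{-1}$. This bounded map annihilates $\theta'_\ell$ for $\ell\ne i$, and it sends $\theta_i'$ to a vector of norm at least $c|\theta_i|$. Hence $\mathrm{dist}(\theta_i',\mathbb R\theta_\ell')\ge c|\theta_i|$. Part (a) now supplies a labeling under which the claimed bound holds for $M_1$ and $M_j$.

Every column of $M_1$ has norm at least $c$. When $\eta/\min_i|\theta_i|$ is small, this labeling must therefore place the unique largest entry in absolute value of each column of $M_1$ on the diagonal. So the labeling is the same for every $j$. ∎
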